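\documentclass[10pt,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expe}{\mathbb{E}}

\title{\textbf{Diffusing Private Data with a Poisson Sum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A member of a network may wish to give accurate versions of her data to nearby users and noisier versions to distant ones, without losing privacy when recipients pool what they receive. Koufogiannis and Pappas showed that, for data in $\reals^n$ with the Euclidean norm, every recipient can enjoy the accuracy of the Laplace mechanism while every coalition is held to the privacy level of its most trusted member. We give a short, self-contained proof of their theorem in all dimensions. The noise at all privacy levels is defined at once as a sum over a Poisson process. Resistance to coalitions and the Markov property can then be read off from the definition, and the distribution of the noise is identified by one rational integral and one linear change of variables. The proof uses no Fourier inversion, special functions, or discretization. We also recover the statistics of the jumps and give an exact sampler for the increments.
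\end{abstract}

\section{Introduction}
Trust in a social network comes in degrees, and it is natural to let the noise that protects a user's data grow with the distance to the recipient. Independent noise is unsuitable for this purpose, since many distant recipients can average their responses and recover the data. The noise terms must be correlated so that pooling gains nothing.

Koufogiannis and Pappas \cite{KP} solved this problem under differential privacy \cite{DMNS}. Their main theorem provides a Markov process $\{V_\epsilon\}_{\epsilon>0}$ in $\reals^n$ such that $V_\epsilon$ has density proportional to $e^{-\epsilon\|v\|_2}$, and any collection of responses $u+V_\epsilon$ is private at the largest level $\epsilon$ that it contains. Their proof begins with two levels whose ratio is below $\sqrt2$. It solves a convolution equation by the Fourier transform, expands the solution in a binomial series, and inverts the series into convolution powers of a Bessel function, using two integrals evaluated by computer algebra. It must then show that the result is nonnegative.\footnote{In the arXiv version of \cite{KP}, this is deduced term by term. For even $n$ the coefficients $\binom{(n+1)/2}{k}$ take both signs, e.g.\ $\binom{3/2}{3}=-\frac1{16}$, so the step needs a further argument. The proof given here confirms the conclusion.} Finally, it chains many levels together and reaches the continuum through a first-order approximation. A separate limiting argument shows that the jumps are Poisson distributed, which leads to a sampling algorithm.

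The other treatments that we know of concern scalar noise or independent coordinates. The case $n=1$ goes back to \cite{KHP}. Andersson et al.\ \cite{ARNP} and Wang et al.\ \cite{Wang} give general schemes for releases at several privacy levels. These schemes require that the noise at one level be the noise at another plus an independent term, which for the Euclidean Laplace distribution is the very fact to be proved. Closest to our construction is that of Whitehouse et al.\ \cite[Sec.~4 and Thm.~D.1]{WWRR}, who build the scalar Laplace process from an initial Laplace sample and a Poisson process of jumps.

Here we take the Poisson description, which is the last thing derived in \cite{KP}, as the definition of the process in every dimension. As the increments are random vectors from the outset, there is no equation to solve and no sign to check. Only the law of $V_\epsilon$ remains to be identified, and we do so with moment generating functions. Working with real exponents pays off: the transform of $e^{-\|v\|_2}$ is then given by the determinant of a linear map.

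The theorem and the process are due to \cite{KP}, and the devices that we combine are classical. Poisson sums of this kind represent gamma variables \cite{Lawrance}, \cite{PY}. The summands have the multivariate Laplace law of \cite{KPR}, and the determinant argument is the usual way to integrate an exponential over a homogeneous cone \cite{FK}. In the background is the theory of self-decomposable laws \cite{JV}, \cite{Sato}. One could also obtain the theorem from that theory, by showing that the noise is a gamma mixture of Gaussians, deducing that it is self-decomposable, and invoking Sato's existence theorem. Our contribution is a direct argument that needs none of these steps.

Section~\ref{sec:problem} fixes the model and the problem. Section~\ref{sec:results} defines the process and states the results, and Section~\ref{sec:examples} specializes them to one and two dimensions. Complete proofs are in the Appendix.

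\section{Problem Formulation}\label{sec:problem}
We recall the setting of \cite{KP}. Throughout, $n\ge1$ is arbitrary and $\|\cdot\|$ denotes the Euclidean norm.

\subsection{System Model}
Let $\mathcal V$ be a finite set of users. User $i$ holds private data $u_i\in\reals^n$ and sends a response $y_{ij}\in\reals^n$ to each user $j$ over a secure channel. The network determines distances $d_{ij}$, and a decreasing function turns them into privacy levels
\[
\epsilon_{ij}=\epsilon(d_{ij})>0 .
\]
The network plays no further role, so these levels may be any positive numbers.

\subsection{Differential Privacy}
\begin{definition}[Differential privacy \cite{DMNS}]
A randomized map $Q$ on $\reals^n$ is $\epsilon$-differentially private if
\[
\prob(Qu\in\mathcal S)\le e^{\epsilon}\,\prob(Qu'\in\mathcal S)
\]
for every measurable set $\mathcal S$ of outputs, whenever $\|u-u'\|\le1$.
\end{definition}

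Other adjacency radii are obtained by rescaling the data. The \emph{Laplace mechanism} adds to $u$ a noise vector with density
\[
l_\epsilon(v)=C_n\,\epsilon^n e^{-\epsilon\|v\|},
\]
where $C_n$ is a normalizing constant whose value is not needed. This mechanism is $\epsilon$-differentially private because the triangle inequality gives
\begin{equation}\label{eq:ratio}
l_\epsilon(y-u)\le e^{\epsilon\|u-u'\|}\,l_\epsilon(y-u').
\end{equation}

\subsection{Diffusion in the Presence of Coalitions}
\begin{problem}\label{prob:main}
Generate the responses $\{y_{ij}\}_{j\in\mathcal V}$ from $u_i$ subject to two requirements:
\begin{itemize}
\item \emph{Privacy:} for each nonempty $A\subseteq\mathcal V$, releasing $\{y_{ij}\}_{j\in A}$ is $(\max_{j\in A}\epsilon_{ij})$-differentially private.
\item \emph{Accuracy:} each $y_{ij}$ is distributed as the output of the Laplace mechanism at level $\epsilon_{ij}$.
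\end{itemize}
\end{problem}

\section{Main Results}\label{sec:results}
Subsection~\ref{sec:process} constructs the process that solves Problem~\ref{prob:main}, and Subsection~\ref{sec:algorithm} explains how to sample it.

\subsection{The Private Process as a Poisson Sum}\label{sec:process}
Let $Z$ be a standard Gaussian vector in $\reals^n$, let $G$ be an independent exponential variable of mean one, and put $W=\sqrt{2G}\,Z$. Conditioning on $G$ gives
\begin{equation}\label{eq:W}
\expe\,e^{s\cdot W}=\expe\,e^{G\|s\|^2}=\frac1{1-\|s\|^2},\qquad \|s\|<1 .
\end{equation}
Let $\Pi$ be a Poisson point process on $(0,\infty)$ with intensity $(n+1)\,d\tau/\tau$. Attach to each point $\tau\in\Pi$ an independent copy $W_\tau$ of $W$, and define
\begin{equation}\label{eq:V}
\boxed{\;V_\epsilon=\sum_{\tau\in\Pi,\ \tau>\epsilon}\frac{W_\tau}{\tau}\;}
\end{equation}
The norms of the terms have expected sum
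\[
(n+1)\,\expe\|W\|\int_\epsilon^\infty\frac{d\tau}{\tau^2}<\infty .
\]
Hence, almost surely, the series converges absolutely for $\epsilon=1,\frac12,\frac13,\dots$, and therefore for all $\epsilon>0$.

\begin{theorem}[Koufogiannis and Pappas {\cite[Thm.~3]{KP}}]\label{thm:main}
The process $\{V_\epsilon\}_{\epsilon>0}$ is Markov. Let user $i$ draw one sample $V^{(i)}$ of it, independently of her data, and respond with
\[
y_{ij}=u_i+V^{(i)}_{\epsilon(d_{ij})}.
\]
This mechanism solves Problem~\ref{prob:main}. Specifically:
\begin{itemize}
\item The error $y_{ij}-u_i$ has density $l_{\epsilon(d_{ij})}$ and mean zero, and
\[
\expe\|y_{ij}-u_i\|^2=\frac{n(n+1)}{\epsilon(d_{ij})^2}.
\]
\item For each nonempty $A\subseteq\mathcal V$, releasing $\{y_{ij}\}_{j\in A}$ is $\big(\max_{j\in A}\epsilon(d_{ij})\big)$-differentially private.
\end{itemize}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Lowering $\epsilon$ in \eqref{eq:V} only adds fresh terms to the sum, so the most trusted member of a coalition could have simulated all the other responses herself. The intensity and the summands are dictated by the moment generating function of $l_\epsilon$, which is
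\begin{equation}\label{eq:M}
M_\epsilon(s)=\left(1-\frac{\|s\|^2}{\epsilon^2}\right)^{-\frac{n+1}2},\qquad\|s\|<\epsilon
\end{equation}
(Lemma~\ref{lem:cone}). Indeed, for $\|s\|<\tau$, differentiation and \eqref{eq:W} give
\begin{equation}\label{eq:key}
\begin{split}
-\frac{\partial}{\partial\tau}\ln M_\tau(s)
&=\frac{n+1}{\tau}\cdot\frac{\|s\|^2}{\tau^2-\|s\|^2}\\
&=\frac{n+1}{\tau}\left(\expe\,e^{s\cdot W/\tau}-1\right),
\end{split}
\end{equation}
and the last expression describes jumps $W/\tau$ arriving at rate $(n+1)/\tau$.

\subsection{Algorithmic Implementation}\label{sec:algorithm}
Write $a=(n+1)/2$. Let $G_b$ denote a gamma variable of shape $b$ and scale one, with $G_0=0$.

\begin{proposition}\label{prop:jumps}
Let $0<\epsilon_1<\epsilon_2$ and $q=\epsilon_1^2/\epsilon_2^2$.
\begin{enumerate}
\item The number of jumps of $V$ in $[\epsilon_1,\epsilon_2]$ is Poisson with mean $(n+1)\ln(\epsilon_2/\epsilon_1)$.
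\item Let $K$ have the negative binomial law
\[
\prob(K=k)=\binom{a+k-1}{k}q^a(1-q)^k,\quad k\ge0,
\]
and let $Z$ be a standard Gaussian vector independent of $K$ and of the gamma variables. Then
\[
V_{\epsilon_2}\overset{d}{=}\frac{\sqrt{2G_a}}{\epsilon_2}Z,
\qquad
V_{\epsilon_1}-V_{\epsilon_2}\overset{d}{=}\frac{\sqrt{2G_K}}{\epsilon_2}Z .
\]
\end{enumerate}
\end{proposition}

The first part is Proposition~4 of \cite{KP}. The second gives the increments in closed form, which \cite{KP} does only infinitesimally when $n>1$. It is the vector counterpart of a known formula for gamma variables \cite[Thm.~2.4]{CS}. Neither part is used in the proof of Theorem~\ref{thm:main}.

To serve a network with $m$ distinct privacy levels, a user draws the noise at the largest level and then moves down through the levels, adding an independent increment at each step. This procedure is exact and takes at most $m(n+2)$ scalar random variates, however far apart the levels are.

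\section{Illustrative Examples}\label{sec:examples}
\subsection{Scalar Data}
By \eqref{eq:increment} below, the increment $V_{\epsilon_1}-V_{\epsilon_2}$ has moment generating function $M_{\epsilon_1}/M_{\epsilon_2}$. For $n=1$ this equals
\[
q+(1-q)\,M_{\epsilon_1}(s).
\]
The increment is thus zero with probability $q$ and has density $l_{\epsilon_1}$ otherwise, which is the transition rule of \cite{KHP}.

\subsection{Locations}
Let $n=2$, and suppose that a user reports her location to a friend at level $2$ and to any number of strangers at level $1$. The friend's mean squared error is $3/2$ and each stranger's is $6$. The strangers together are still held to level $1$, and to level $2$ if the friend joins them. The responses at the two levels coincide when $\Pi$ has no point in $(1,2]$, which happens with probability $e^{-3\ln2}=1/8$.

\section{Conclusions}
We proved the theorem of Koufogiannis and Pappas, in every dimension and for the whole range $\epsilon>0$, from the single formula \eqref{eq:V}. Privacy against coalitions and the Markov property both express the independence of a Poisson process on disjoint sets. Accuracy follows by integrating \eqref{eq:key}. The argument also accounts for the factor $n+1$ in the error and in the jump rate: it is the dimension of the cone above the graph of the norm.

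\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use Lemma~\ref{lem:cone}, proved in Appendix~\ref{app:cone}, and two textbook facts.
\begin{itemize}
\item[(P)] A Poisson process with independent marks has independent restrictions to disjoint sets. On a set of total intensity $\lambda\in(0,\infty)$, it consists of a Poisson number $N$, of mean $\lambda$, of independent marked points drawn from the normalized intensity \cite{Kingman}.
\item[(M)] Suppose that the moment generating functions of random vectors $X_k$ and $X$ are finite on a ball around the origin, and that those of $X_k$ converge there to that of $X$. Then $X_k\to X$ in law (\cite{Curtiss}, applied to each linear projection). In particular, such a function determines the law.
\end{itemize}

\begin{proof}[Proof of accuracy]
Fix $\|s\|<\epsilon<\eta$. By (P), $V_\epsilon-V_\eta$ is a sum of $N$ independent copies of $W/T$. Here $N$ is Poisson with mean $\lambda=(n+1)\ln(\eta/\epsilon)$, and $T$ is independent of $W$ with density $(n+1)/(\lambda\tau)$ on $(\epsilon,\eta]$. Using $\expe z^N=e^{\lambda(z-1)}$ and then \eqref{eq:key}, we get
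\begin{equation}\label{eq:increment}
\begin{split}
\expe\,e^{s\cdot(V_\epsilon-V_\eta)}
&=\exp\int_\epsilon^\eta\frac{n+1}{\tau}\big(\expe\,e^{s\cdot W/\tau}-1\big)\,d\tau\\
&=\frac{M_\epsilon(s)}{M_\eta(s)} .
\end{split}
\end{equation}
As $\eta\to\infty$, the right-hand side tends to $M_\epsilon(s)$, while $V_\eta\to0$ almost surely, being the tail of a convergent series. By (M) and Lemma~\ref{lem:cone}, $V_\epsilon$ has density $l_\epsilon$. The expansion
\[
M_\epsilon(s)=1+\frac{n+1}{2\epsilon^2}\|s\|^2+O(\|s\|^4)
\]
shows that $V_\epsilon$ has mean zero and covariance $(n+1)\epsilon^{-2}I_n$. Taking the trace gives $\expe\|V_\epsilon\|^2=n(n+1)/\epsilon^2$.
\end{proof}

\begin{proof}[Proof of the Markov property]
Fix $\epsilon>0$, and put $D_\gamma=V_\gamma-V_\epsilon$ for $0<\gamma\le\epsilon$. The family $D$ depends only on the marked points in $(0,\epsilon]$, and $\{V_\eta\}_{\eta\ge\epsilon}$ depends only on those in $(\epsilon,\infty)$. By (P), the two families are independent. Since $V_\gamma=V_\epsilon+D_\gamma$, the families $\{V_\gamma\}_{\gamma\le\epsilon}$ and $\{V_\eta\}_{\eta\ge\epsilon}$ are conditionally independent given $V_\epsilon$. This is the Markov property, in either direction of $\epsilon$.
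\end{proof}

\begin{proof}[Proof of privacy]
Take $\epsilon=\max_{j\in A}\epsilon_{ij}$ in the previous paragraph. On input $u$, the coalition observes
\[
Q_Au=\big\{(u+V_\epsilon)+D_{\epsilon_{ij}}\big\}_{j\in A}.
\]
For a Borel set $\mathcal S$, let $h(y)=\prob\big(\{y+D_{\epsilon_{ij}}\}_{j\in A}\in\mathcal S\big)$, a nonnegative function that does not involve $u$. The independence of $D$ and $V_\epsilon$, together with \eqref{eq:ratio}, gives
\begin{align*}
\prob(Q_Au\in\mathcal S)&=\int_{\reals^n}h(y)\,l_\epsilon(y-u)\,dy\\
&\le e^{\epsilon\|u-u'\|}\,\prob(Q_Au'\in\mathcal S).\qedhere
\end{align*}
\end{proof}

\section{Proof of Proposition~\ref{prop:jumps}}
\begin{proof}
Since $W\ne0$ almost surely, the jumps of $V$ occur exactly at the points of $\Pi$. This proves the first part.

For the second, conditioning as in \eqref{eq:W} shows that $\sqrt{2G_b}\,Z/\epsilon_2$ has moment generating function $(1-x)^{-b}$, where $x=\|s\|^2/\epsilon_2^2<1$. For $b=a$ this is $M_{\epsilon_2}(s)$. For $b=K$ and $x<q$, the binomial series gives
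\begin{align*}
\expe(1-x)^{-K}&=q^a\left(1-\frac{1-q}{1-x}\right)^{-a}\\
&=\left(\frac{1-x}{1-x/q}\right)^{a}=\frac{M_{\epsilon_1}(s)}{M_{\epsilon_2}(s)} .
\end{align*}
This agrees with \eqref{eq:increment}, and (M) yields both identities in law.
\end{proof}

\section{The Transform of the Laplace Density}\label{app:cone}
\begin{lemma}\label{lem:cone}
For $\|s\|<\epsilon$, with $M_\epsilon$ as in \eqref{eq:M},
\[
\int_{\reals^n}e^{s\cdot v}\,l_\epsilon(v)\,dv=M_\epsilon(s).
\]
\end{lemma}

\begin{proof}
After a scaling and a rotation, we may take $\epsilon=1$ and $s=(\sigma,0,\dots,0)$ with $0\le\sigma<1$. Consider the cone $\mathcal C=\{(t,v)\in\reals^{n+1}:t\ge\|v\|\}$. Because $e^{-\|v\|}=\int_{\|v\|}^\infty e^{-t}dt$, the integral in the statement equals
\[
J(\sigma)=C_n\int_{\mathcal C}e^{-(t-\sigma v_1)}\,dt\,dv,
\]
and $J(0)=1$. Put $c=\sqrt{1-\sigma^2}$ and
\[
L(t,v)=(t-\sigma v_1,\ v_1-\sigma t,\ cv_2,\dots,cv_n).
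\]
This linear map has determinant $c^{n+1}$ and multiplies the form $t^2-\|v\|^2$ by $c^2$, so it is a bijection of $\mathcal C\cup(-\mathcal C)$. It preserves each half, since $t-\sigma v_1\ge0$ on $\mathcal C$. Thus $L\mathcal C=\mathcal C$, and changing variables by $L$ gives
\[
J(\sigma)=c^{-(n+1)}J(0)=(1-\sigma^2)^{-\frac{n+1}2}.\qedhere
\]
\end{proof}

\end{document}
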